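# Collision-Free Elongation of Curvature-Bounded Paths for Well-Spaced Fleets of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ unit-speed vehicles with curvature bound $\kappa$ in obstacle-free $\mathbb R^n$, $n\ge2$. They must reach assigned positions and headings at a common prescribed time, while staying at least $\delta$ apart. We prove that this is possible at every time that each vehicle could meet alone with a relative margin $\varepsilon$ in curvature and in distance, provided that both end configurations are well spaced. If the headings of a configuration differ by at most $\theta$, the required spacing is
$$A\Big(\delta+\min\big\{\theta^2/\kappa,\sqrt{\delta\theta/\kappa}\big\}\Big)\ \text{ for } n=2,\qquad A\Big(\delta+\theta\sqrt{\delta/\kappa}\Big)\ \text{ for } n\ge3,$$
where $A$ depends only on $n$ and $\varepsilon$. A configuration may also consist of several groups, each with its own $\theta$, that are at least $\max\{\varepsilon/\kappa,A\delta\}$ apart. Two vehicles already require these spacings up to a constant factor, for all $\delta$ and $\theta$. For well-spaced fleets, the minimum collision-free time is therefore at most $(1+\varepsilon)(\ell+2\pi/\kappa)$, where $\ell$ is the largest individual shortest-path length.

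**Keywords:** Dubins vehicle · Path elongation · Simultaneous arrival · Collision avoidance · Formation flight

## 1 Introduction

A fixed-wing aircraft in cruise is commonly modelled as a Dubins vehicle [1], which moves at constant speed along a path of bounded curvature. Such a vehicle cannot wait, so it can arrive later only by flying a longer path. Simultaneous arrival thus leads to the elongation of curvature-bounded paths [2, 3, 4].

For one planar vehicle, Chen, Wang, and Lu [3] determined all attainable lengths between two oriented points. These lengths form a half-line with at most one gap. By intersecting such sets, they obtained the minimum time for a fleet to assemble into a formation. That computation lets the vehicles pass through one another, so for an actual fleet it gives only a lower bound.

Collisions have been addressed in several ways. Shanmugavel *et al.* [5] and Feurgard *et al.* [6] search among Dubins paths of equal length for a collision-free combination. The latter method was tested with up to 20 aircraft, and its authors point out that it is not guaranteed to find a solution. Xiao *et al.* [7] give a distributed law for simultaneous arrival, to which collision avoidance is added as a separate rule.

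Guarantees for arbitrarily many vehicles exist in other settings. The policy of Pallottino *et al.* [8] reserves a disc containing a full turning circle for each vehicle, but does not prescribe the arrival time. Demaine *et al.* [9] reconfigure separated labelled discs within a constant factor of the optimal time, but their robots can stop and turn instantly.

We are not aware of a published result that tells which of the arrival times of [3] survive collision avoidance in a large fleet. In this paper we show that every time that is feasible with a margin survives, provided that the end configurations are well spaced (cf. Theorem 1). We also determine the optimal order of this spacing as a function of the spread of the headings, in every dimension. The constant depends on the margin and the dimension, but not on the number of vehicles, the duration, or the ratio of the safety distance to the turning radius. Nothing is assumed about congestion along the way.

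Two constructions are needed.

- Vehicles with different headings are separated by random deformations that preserve length and boundary conditions (cf. Propositions 1 and 2). This uses the Lovász local lemma [10], in the spirit of the packet scheduling of Leighton, Maggs, and Rao [11].
- A tight formation is too dense for that argument. It is rearranged deterministically in a short time (cf. Proposition 3), and then travels as a few rigid platoons. The use of tiles and permutation routing follows [9, 12, 13]. The difficulty is to realise the routing at constant speed.

Section 2 fixes the notation. Section 3 proves the main theorem. Section 4 shows by examples that its hypotheses are needed, and Section 5 concludes.

## 2 Definitions and Notations

An oriented point is a pair $X=(x,v)$ with $x\in\mathbb R^n$ and $v\in S^{n-1}$. The speed is one, so length and time coincide.

**Definition 1.** A *heading* is a Lipschitz map $u:[0,T]\to S^{n-1}$. The path $\gamma(t)=x+\int_0^tu$ has *curvature at most $\kappa$* if $u$ is $\kappa$-Lipschitz. We write $\Phi_\kappa(X,Y)$ for the set of lengths of such paths from $X=(x,v)$ to $Y=(y,w)$.

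**Remark 1** (Chen, Wang, and Lu [3]). For $n=2$ and $X\ne Y$, the set $\Phi_\kappa(X,Y)$ is either $[\ell_m,\infty)$ or $[\ell_m,\ell_1]\cup[\ell_2,\infty)$, with explicit endpoints. This makes Definition 3 below easy to check in the plane. It is not used in our proofs.

**Definition 2.** A *configuration* is a finite family $\mathbf X=(X_i)$ of oriented points $X_i=(x_i,v_i)$.

- It is *$s$-separated* if $|x_i-x_j|\ge s$ for $i\ne j$.
- Its *spread* is $\max_{i,j}|v_i-v_j|\in[0,2]$. A configuration of spread zero is a *formation*.

A *plan* of duration $T$ from $\mathbf X$ to $\mathbf Y$ consists of paths $\gamma_i$ from $X_i$ to $Y_i$, of length $T$ and curvature at most $\kappa$. It is *$\delta$-safe* if $|\gamma_i(t)-\gamma_j(t)|\ge\delta$ for all $t$ and all $i\ne j$.

**Definition 3.** Let $0<\varepsilon\le1/2$. A time $T>0$ is *$\varepsilon$-feasible* for $(X,Y)$ if
$$T\in\Phi_{(1-\varepsilon)\kappa}(X,Y)\quad\text{and}\quad|y-x|\le(1-\varepsilon)T .$$
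It is $\varepsilon$-feasible for $(\mathbf X,\mathbf Y)$ if it is so for each pair $(X_i,Y_i)$ separately.

**Definition 4.** Put
$$s_n(\delta,\theta)=\begin{cases}\delta+\min\{\theta^2/\kappa,\sqrt{\delta\theta/\kappa}\},&n=2,\\[2pt] \delta+\theta\sqrt{\delta/\kappa},&n\ge3.\end{cases}$$
A configuration is *$(\varepsilon,A)$-spaced*, for the safety distance $\delta$, if it can be partitioned into *squadrons* such that:

- a squadron of spread $\theta$ is $A\,s_n(\delta,\theta)$-separated;
- vehicles of different squadrons are at least $\max\{\varepsilon/\kappa,A\delta\}$ apart.

A single squadron is allowed. The partitions of the initial and final configurations need not be related.

**Remark 2** (Local lemma [10]). Consider finitely many events, each determined by some of a family of independent random variables. Suppose that, for every event, the events sharing a variable with it (itself included) have total probability at most $1/4$. Then, with positive probability, none of the events occurs. This is the general local lemma with weights $2\Pr(E)$.

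By scaling, we take $\kappa=1$ everywhere except in the statement of Theorem 1. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$ and on the parameters $\varepsilon,\eta,\mu,m$ of the statement at hand. A plan can be run backwards with reversed headings, so each statement about leaving a configuration has a counterpart about reaching one.

For a unit vector $\nu\perp v$, a *tent of height $a$ towards $\nu$* is the heading $v\cos\psi+\nu\sin\psi$, where $\psi$ goes from $0$ to $a$ and back at unit rate. It takes time $2a$, and its displacement is
$$2\sin a\;v+2(1-\cos a)\,\nu .$$
A *slow tent* uses the rate $1/2$. The duration $\tau\in(0,1]$ of a slow tent is $\varepsilon'$-feasible for its endpoints, with $\varepsilon'$ depending only on $\tau$.

## 3 Collision-Free Elongation

### 3.1 Deformation of a Single Path

The first lemma uses the margins to correct small errors.

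**Lemma 1.** *Let $0<T\le1/\varepsilon$, and let $u$ be a $1$-Lipschitz heading with $|\int_0^Tu\,dt|\le(1-\varepsilon)T$. Let $\omega$ be a finite measure on $[0,T]$, let $z\in\mathbb R^n$, and put $\sigma=\|\omega-dt\|+|z|$, where $\|\cdot\|$ is the total variation. If $\sigma\le c$, there is a heading $\tilde u$ with the same end values as $u$ such that*
$$\int\tilde u\,d\omega=\int u\,dt+z,\qquad|\tilde u-u|\le C\sigma,\qquad\operatorname{Lip}\tilde u\le\operatorname{Lip}u+C\sigma .$$

Proof. Since $|\int u\,dt|\ge T-T^2/2$, we have $T\ge2\varepsilon$. Let $\chi$ be the piecewise linear function that vanishes at $0$ and $T$ and equals $1$ on $J=[\varepsilon T/8,\,T-\varepsilon T/8]$. For $|p|\le1/2$, put
$$u_p=\frac{u+\chi p}{|u+\chi p|},\qquad F(p)=\int u_p\,d\omega-\int u\,dt-z,\qquad B=\int\chi\,(I-uu^{\top})\,dt .$$

For each unit vector $a$, some $t\in J$ satisfies $|\langle u(t),a\rangle|\le1-\varepsilon/4$. Otherwise $\langle u,a\rangle$ would have constant sign on $J$, and
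$$\Big|\int u\,dt\Big|\ge(1-\varepsilon/4)^2T-\varepsilon T/4>(1-\varepsilon)T .$$
Hence $1-\langle u,a\rangle^2\ge\varepsilon/8$ on a subinterval of $J$ of length $\varepsilon/8$. It follows that $B\ge(\varepsilon^2/64)I$.

We have $|F(0)|\le\sigma$ and $\|DF(p)-B\|\le C(|p|+\sigma)$. For small $\sigma$, the map $p\mapsto p-B^{-1}F(p)$ is therefore a contraction of the ball $|p|\le128\sigma/\varepsilon^2$. Take $\tilde u=u_p$ at its fixed point. The Lipschitz bound follows from $|u_p'|\le(|u'|+|\chi'||p|)/(1-|p|)$. $\square$

**Lemma 2.** *There is $\eta_0=\eta_0(n,\varepsilon)>0$ with the following property. If $T\le1/\varepsilon$ is $\varepsilon$-feasible for $(X,Y)$, and each of $T,x,v,y,w$ is changed by at most $\eta_0$, then the new time is $\varepsilon/2$-feasible for the new pair.*

Proof. Rescale a $(1-\varepsilon)$-Lipschitz heading for the old data to the new time interval. Add the affine function that corrects its two end values, and normalise. The result is $(1-\varepsilon+C\eta_0)$-Lipschitz, and its integral is within $C\eta_0$ of the required displacement. Apply Lemma 1 with $\varepsilon/2$ and $\omega=dt$. $\square$

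The next lemma is the familiar elongation along parallel tangents [3, 14].

**Lemma 3.** *Suppose that a path of length $L$ and curvature at most $1/r$ joins $X$ to $(y',w)$. Then $\Phi_{1/r}(X,(y,w))$ contains every $T\ge L+2\pi r+|y-y'|$. In particular, every $T\ge30/\varepsilon$ with $|y-x|\le(1-\varepsilon)T$ is $\varepsilon$-feasible.*

Proof. Append a full circle of radius $r$ in a plane parallel to $w$ and $y-y'$. Insert the segment $y-y'$ where the circle has that direction. Any further length is added by inserting two equal segments at opposite points of the circle.

For the last assertion, take $r=2$ and start from a circular arc that turns $v$ into $w$. Then $L\le2\pi$ and $|y'-x|\le4$. $\square$

A short straight flight can absorb a lateral displacement of quadratic order and a longitudinal one of cubic order. Put $c_*=10^{-4}$.

**Lemma 4.** *Let $0<\lambda\le1$, and let $\zeta=\zeta_\parallel v+\zeta_\perp$ with $\zeta_\perp\perp v$, $|\zeta_\parallel|\le c_*\lambda^3$ and $|\zeta_\perp|\le c_*\lambda^2$. There is a $1$-Lipschitz heading on $[0,\lambda]$, equal to $v$ at both ends, with integral $(\lambda-2c_*\lambda^3)v+\zeta$. It depends measurably on $\zeta$.*

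Proof. Compared with straight flight, we must lose a distance between $c_*\lambda^3$ and $3c_*\lambda^3$ along $v$. Fly a tent towards $\zeta_\perp$ with $2(1-\cos a)=|\zeta_\perp|$. Then $a\le\lambda/50$, and the loss is $2(a-\sin a)\le c_*\lambda^3$.

Next fly two opposite tents of height $b\in[0,\lambda/8]$. They have no net lateral effect. Their loss $4(b-\sin b)$ increases from $0$ to at least $\lambda^3/1024>3c_*\lambda^3$, so one value of $b$ gives the required total. Fly straight for the remaining time. $\square$

### 3.2 Fleets with Different Headings

Fix $\mu\in(0,1/2]$ and an even integer $m\ge2$. Given $T\le m$ and $s>0$, cut $[0,T]$ into $m$ equal intervals. Then halve the first and the last interval repeatedly until their length is at most $s/4$. Further halving is allowed.

Call the resulting intervals $I_k=[t_{k-1},t_k]$, $1\le k\le\bar k$, *windows*, and let $h_k\le1$ be their lengths. Adjacent lengths differ by a factor of at most $2$. A window in $[0,T/2]$ satisfies $t_k\le mh_k$, and a window in $[T/2,T]$ satisfies $T-t_{k-1}\le mh_k$.

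Let $\omega$ be $(1-\mu)\,dt$ plus a point mass $\mu h_k-2c_*(\mu h_k)^3$ at each $t_k$, $k\ge1$. Then
$$\|\omega-dt\|\le2\mu T.\tag{1}$$
Put $e=1$ if $n=2$, and $e=2$ if $n\ge3$.

**Lemma 5.** *There is $C_0=C_0(n,\mu,m)$ with the following property. Let $u_i$ be $(1-\mu)$-Lipschitz headings on $[0,T]$, let the points $x_i$ be $s$-separated, and put $y_i=x_i+\int u_i\,d\omega$. Suppose that*
$$T/m\le\Theta\le4,\qquad|u_i(t)-u_j(t)|\le\Theta\ \text{ for all } i,j,t,\qquad s\ge2\delta,\qquad s^2\ge C_0\,\delta\,\Theta^e .$$
*Then there is a plan of duration $T$ from the $x_i$ to the $y_i$, with headings $u_i(t_k)$ at all times $t_k$, that is $\delta$-safe on $[0,T/2]$. If the $y_i$ are also $s$-separated, the plan can be chosen $\delta$-safe on $[0,T]$.*

Proof. *Step 1: random paths.* Put $v_{ik}=u_i(t_k)$ and $b=c_*\mu^3/17$. Let $Z_{ik}$ be the cylinder centred at the origin with axis $v_{ik}$, half-height $bh_k^3$ and radius $bh_k^2$. For $0<k<\bar k$, choose $\xi_{ik}$ uniformly in $Z_{ik}$, all independently. Put $\xi_{i0}=\xi_{i\bar k}=0$.

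Since $h_{k-1}\le2h_k$ and $|v_{ik}-v_{i,k-1}|\le h_k$, we have $Z_{i,k-1}\subset16Z_{ik}$. Hence
$$\zeta_{ik}:=\xi_{ik}-\xi_{i,k-1}\in17Z_{ik}.$$

During $I_k$, vehicle $i$ first runs through the heading $u_i|_{I_k}$, uniformly accelerated so as to take time $(1-\mu)h_k$. It then flies the heading of Lemma 4 with $\lambda=\mu h_k$ and $\zeta=\zeta_{ik}$. The resulting heading $U_i$ is $1$-Lipschitz, and
$$\gamma_i(t_k)=x_i+\int_{[0,t_k]}u_i\,d\omega+\xi_{ik}.$$
Thus every outcome has the required length and boundary conditions. On $I_k$, the path depends only on $\xi_{i,k-1}$ and $\xi_{ik}$.

In the first window all distances are at least $s/2\ge\delta$. The same holds in the last window if the $y_i$ are $s$-separated. For $1<k<\bar k$, let $E_{ijk}$ be the event that vehicles $i$ and $j$ come closer than $\delta$ during $I_k$.

*Step 2: one pair.* Write $h=h_k$, $v=v_{ik}$, $\vartheta=|v_{jk}-v|+h$ and $p=\delta/h^2$. We claim that
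$$\Pr(E_{ijk})\le C\min\{p^{n-1}/\vartheta,\;p^{n-2}\}.\tag{2}$$

Fix the path of $j$ and the value of $\zeta_{ik}$. On $I_k$ we then have $\gamma_j-\gamma_i=r-\xi_{ik}$, where $r$ is a fixed curve with $r'=U_j-U_i$. The event requires $\xi_{ik}$ to lie within $\delta$ of this curve.

On $I_k$ we have $|U_i-v|\le h$ and $|U_j-v_{jk}|\le h$, so $|r'|\le2\vartheta$. If $\vartheta\ge6h$, the component of $r'$ along $v_{jk}-v$ is at least $\vartheta/2$, and
$$-\langle r',v\rangle=\tfrac12\big(|U_j-v|^2-|U_i-v|^2\big)\ge\vartheta^2/5 .$$
The times at which $r$ is within $\delta$ of $Z_{ik}$ therefore lie in an interval of length at most
$$C\min\{(h^3+\delta)/\vartheta^2,\;(h^2+\delta)/\vartheta\}.$$
If $\vartheta<6h$, the same bound holds because $I_k$ has length $h$.

Since $\vartheta\le3$, the $\delta$-neighbourhood of the corresponding arc is covered by
$$C\delta^{-1}\min\{(h^3+\delta)/\vartheta,\;h^2+\delta\}$$
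balls of radius $2\delta$. Each ball meets $Z_{ik}$ in volume at most $C\delta^{n-1}\min\{\delta,h^3\}$. The cylinder has volume $ch^{2n+1}$. So the bad values of $\xi_{ik}$ fill at most a fraction
$$C\min\{p^{n-1}/\vartheta,\;p^{n-2}+p^{n-1}\}$$
of it. As a fraction is at most one, the second entry may be replaced by $p^{n-2}$.

The joint density of $(\xi_{ik},\zeta_{ik})$ is at most $C(\operatorname{vol}Z_{ik})^{-2}$, and $\zeta_{ik}\in17Z_{ik}$. Integrating over $\zeta_{ik}$ proves (2).

*Step 3: all partners of one vehicle.* Fix $i$ and a window $I_k\subset[0,T/2]$ with $k>1$. Because $t_k\le mh$, both $U_i$ and $U_j$ stay within $C\vartheta$ of $v$ on $[0,t_k]$. Their components along $v$ then differ by at most $C\vartheta^2$. Hence $E_{ijk}$ is possible only if
$$|x_j-x_i|\le C\vartheta h+\delta,\qquad|\langle x_j-x_i,v\rangle|\le C\vartheta^2h+\delta.\tag{3}$$

Consider the indices $j$ that satisfy (3) and have $\vartheta\in(\alpha/2,\alpha]$, where $\alpha\le2\Theta$. Put $q=\alpha h/s$ and $\beta=\delta\alpha^2/s^2$, so that $p=\beta/q^2$. If there is such an index, then (3) and $s\ge2\delta$ give $q\ge c$. By volume comparison, the number of these indices is at most $Cq^{n-1}(1+\alpha q)$.

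For $n=2$, the first bound in (2) shows that their events have total probability at most
$$C\Big(\frac{\beta}{\alpha q}+\beta\Big)\le C\,\frac{\delta\alpha}{s^2}.$$
For $n\ge3$, we have $\beta\le1$ if $C_0\ge4$, and the two bounds in (2) give the total
$$C\big(p^{n-2}q^{n-1}+p^{n-1}q^n\big)=C\big(\beta^{n-2}q^{3-n}+\beta^{n-1}q^{2-n}\big)\le C\,\frac{\delta\alpha^2}{s^2}.$$
Summing over $\alpha=2\Theta,\Theta,\Theta/2,\dots$ yields
$$\sum_{j\ne i}\Pr(E_{ijk})\le C\,\delta\,\Theta^e/s^2.\tag{4}$$
If the $y_i$ are $s$-separated, the same argument on $[t_{k-1},T]$ proves (4) for the windows in $[T/2,T]$.

*Step 4: the local lemma.* The event $E_{ijk}$ shares variables only with events that involve $i$ or $j$ in the windows $k-1,k,k+1$. These are covered by six sums of the form (4). For large $C_0$ their total is at most $1/8$, and Remark 2 applies. $\square$

**Proposition 1.** *There is $C_1=C_1(n,\varepsilon)$ such that the following holds. Let $T\le1/\varepsilon$ be $\varepsilon$-feasible for $(\mathbf X,\mathbf Y)$, and let both configurations be $C_1(\delta+\sqrt\delta)$-separated. Then there is a $\delta$-safe plan of duration $T$ from $\mathbf X$ to $\mathbf Y$.*

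*Moreover, let finitely many other vehicles fly given paths of curvature at most $1$ during $[0,T]$. Suppose that they start at least $\varepsilon$ from each other and from all $x_i$, and end at least $\varepsilon$ from all $y_i$. Then the plan can be chosen to stay at least $1/C_1$ away from these vehicles.*

Proof. Fix an even $m\ge1/\varepsilon$, and take $\Theta=2$ and $s=C_1(\delta+\sqrt\delta)$. Choose $\mu$ small in terms of $n$ and $\varepsilon$. By (1) and Lemma 1, each $(1-\varepsilon)$-Lipschitz heading given by feasibility can be replaced by a $(1-\mu)$-Lipschitz heading $u_i$ with the same end values and $\int u_i\,d\omega=y_i-x_i$. Lemma 5 proves the first assertion.

For the second, make the first and last windows shorter than $\varepsilon/4$, and put $\delta'=1/C_1\le\varepsilon/2$. Add the events that vehicle $i$ comes closer than $\delta'$ to one of the given vehicles during $I_k$. Such an event is impossible within time $\varepsilon/4$ of either end. It therefore requires $1<k<\bar k$ and $h_k\ge\varepsilon/(4m)$.

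The proof of (2) applies to a given path, with $\delta'$ in place of $\delta$. Each added event thus has probability at most $C\delta'$. At most $C$ of the given vehicles are within reach of vehicle $i$, and the added events for $i$ involve only its own variables. The total in Step 4 increases by at most $C\delta'$, which is below $1/8$ for large $C_1$. $\square$

**Proposition 2.** *There is $C_2=C_2(n)$ such that every $C_2s_n(\delta,\theta)$-separated configuration of spread $\theta$ can be brought to some formation with heading $v_1$ by a $\delta$-safe plan of duration $4\theta$.*

Proof. We may assume $\theta>0$. Let $u_i$ turn from $v_i$ to $v_1$ along a shortest arc at rate $1/2$, and then stay constant. The turn takes time at most $\pi\theta$, and $|u_i-u_j|\le2\theta$ throughout.

If $n=2$ and $\theta^2\le\sqrt{\delta\theta}$, fly these headings. Mutual distances change by at most $8\theta^2$, so the plan is safe for $C_2\ge8$. In all other cases, apply Lemma 5 with $T=8\theta$, $m=16$, $\mu=1/2$ and $\Theta=2\theta$, and keep the first half of the plan. $\square$

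### 3.3 Fleets with a Common Heading

In this subsection, positions are described up to a common time-dependent translation, which does not affect safety.

Consider a formation with heading $v$, a subset $S$ of its vehicles, and a unit vector $\nu\perp v$. Let $S$ fly a tent of height $a$ towards $\nu$, while all other vehicles fly the same tent towards $-\nu$. The velocities along $v$ agree at every instant. So $S$ moves relative to the others along a straight segment in direction $\nu$, of length $d=4(1-\cos a)$. For $d\le1$ this takes time at most $3\sqrt d$.

If $\nu$ makes an angle $\varphi$ with the hyperplane $v^\perp$, we first turn the whole formation through $\varphi$, and turn it back afterwards. We call this manoeuvre a *slide*. Its duration is at most
$$2\varphi+3\sqrt d.\tag{5}$$

Fix $\nu\perp v$. A *lane* is a set $\{p+j\delta\nu: j=0,\dots,W-1\}$ with $W\delta\le1$.

**Lemma 6.** *Let a formation occupy distinct points of lanes whose convex hulls are at least $\delta$ apart. Every relocation to distinct points that keeps each vehicle in its lane, and preserves the order in each lane, can be flown $\delta$-safely in time $C\sqrt{W\delta}$.*

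Proof. Slides can be retraced. It therefore suffices to start from the packed position, in which the vehicles of each lane occupy the indices $0,1,2,\dots$. The vehicle at index $j$ must go to $j+d_j$, where $0\le d_j<W$ and $d_j$ is nondecreasing in $j$.

Go through the binary digits from the most significant one. At digit $k$, slide by $2^k\delta\nu$ all vehicles for which that digit of $d_j$ is $1$. After this slide the displacements are $2^k\lfloor d_j/2^k\rfloor\delta$, which are nondecreasing in $j$. During a slide they are convex combinations of two such sequences. Consecutive vehicles thus stay at least $\delta$ apart. By (5), the durations form a geometric series. $\square$

Overtaking requires a change of lane. The point of the next lemma is that this is fast when vehicles change lane in long runs.

Let $K\ge4$, $D$ and $q\le D$ be powers of two, with $KD\delta\le1$. Consider rows of *sites* in direction $\nu$, with spacing $K\delta$, such that distinct rows are at least $3\delta$ apart. Divide each row into *segments* of $D$ consecutive sites.

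A permutation of a segment is a *$(D,q)$-shuffle* if the segment can be cut into at most $q$ intervals, called *runs*, such that:

- each run is translated as a whole;
- the runs can be coloured $0,1,2$ so that runs of the same colour keep their order.

**Lemma 7.** *A formation that fills finitely many segments can perform one $(D,q)$-shuffle in each of them, simultaneously and $\delta$-safely, in time*
$$C\Big(\frac q{KD}+\sqrt{KD\delta}\Big).$$

Proof. Give the segment with first site $p$ the three lanes
$$\{p+j\delta\nu+l\delta v:\ 0\le j<KD\},\qquad l=0,1,2 .$$
The rectangles spanned by the lanes of different segments are at least $\delta$ apart. Put $G=KD/(4q)$, and number the runs from $0$.

By Lemma 6, move the vehicle at site $j$ of the segment, belonging to run $k$, to index $j+2kG$ of lane $0$. Then slide the vehicles of colours $1$ and $2$ by $G\delta\nu+\delta v$. Finally, slide the vehicles of colour $2$ by the same vector once more. Colour $l$ now lies in lane $l$.

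Before these two slides, different runs are at least $(2G+1)\delta$ apart along $\nu$. Their displacements along $\nu$ differ by at most $2G\delta$, so they stay at least $\delta$ apart. No index exceeds $D-1+2qG<KD$, so no vehicle leaves its rectangle. By (5), each slide takes time $C(1/G+\sqrt{G\delta})$.

Apply the same construction to the target arrangement, numbering the runs in their new order. The two outcomes have the same vehicles, in the same order, in every lane. Join them by Lemma 6, and then retrace the construction for the target. $\square$

The following fact is the basis of classical permutation routing [12, 13].

**Lemma 8.** *Every permutation of a finite product $A_1\times\dots\times A_r$ is a composition of $2r-1$ permutations, each changing only one coordinate, in the order $1,2,\dots,r,\dots,2,1$.*

Proof. Write the product as $A_1\times B$. Form a bipartite multigraph on two copies of $B$, in which each element joins its own $B$-coordinate to that of its image. This graph is $|A_1|$-regular, so König's theorem gives a proper edge colouring by $A_1$.

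First change the $A_1$-coordinate of every element to its colour. Then correct the $B$-coordinate, and finally the $A_1$-coordinate. Each step is a permutation. Apply induction to the middle step, for each colour. $\square$

**Proposition 3.** *Let $0<\eta\le1$. There are $C_3=C_3(n,\eta)\ge1$ and, for each unit vector $v$, a tiling of $\mathbb R^n$ by translates of a half-open parallelepiped, with the following properties.*

1. *The tile has diameter at most $\eta$, and up to rotation depends only on $n$ and $\eta$.*
2. *Let $\delta\le1/C_3$. Let $(x_i,v)$ and $(x_i',v)$ be $C_3\delta$-separated formations such that $x_i$ and $x_i'$ lie in the same tile for every $i$. Then a $\delta$-safe plan of duration at most $\eta$ joins the first formation to a translate of the second.*

Proof. Let $\nu_1,\dots,\nu_{n-1}$ be an orthonormal basis of $v^\perp$, and put $\nu_n=\nu_1\cos\varphi+v\sin\varphi$. The tile is spanned by $R\nu_1,\dots,R\nu_n$. Here $\varphi$ and $R\le\eta/n$ are small, and $K\ge4$ is a large power of two with $K\sin\varphi\ge3$. They will be fixed in terms of $n$ and $\eta$.

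For small $\delta$, we may enlarge $\delta$ by a factor less than $64$ so that $R=Kg^6\delta$, where $g\ge4$ is a power of two. The sites are the points of the lattice generated by the vectors $K\delta\nu_j$. Distinct lattice lines in any one direction $\nu_j$ are at least $K\delta\sin\varphi\ge3\delta$ apart.

*Step 1: permuting rows.* Suppose that finitely many tiles have a vehicle at every site. Consider their rows in a direction $\nu_j$ perpendicular to the current heading. Each row of a tile has $g^6$ sites. Two kinds of permutations can be performed in all these rows simultaneously, with an independent choice in each row.

(a) *Any permutation inside each of the consecutive groups of $g^2$ sites.* Such a permutation is a product of $g^2$ transpositions or identities in each group. A transposition is a $(g^2,8)$-shuffle: give the two exchanged vehicles the colours $1$ and $2$. By Lemma 7, the total time is at most
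$$Cg^2\Big(\frac1{Kg^2}+\sqrt{Kg^2\delta}\Big)=C\Big(\frac1K+\sqrt R\Big).$$

(b) *Any permutation of the $g^5$ consecutive blocks of $g$ sites.* Apply Lemma 8 to the binary digits of the block number. A permutation that changes only the $k$-th lowest digit is a $(2^kg,2^k)$-shuffle in each segment of $2^k$ blocks. Indeed, colour the blocks according to whether they move forwards, move backwards, or stay. Each digit is used at most twice, so the total time is at most
$$C\sum_{k=1}^{5\log_2g}\Big(\frac1{Kg}+\sqrt{K2^kg\delta}\Big)\le C\Big(\frac1K+\sqrt R\Big).$$

Now write the number of a site in its row with six digits in base $g$. A permutation that changes only one of the two lowest digits is of kind (a). A permutation that changes only one higher digit becomes of kind (a) after conjugation by the exchange of that digit with the second lowest. This exchange is of kind (b). By Lemma 8, arbitrary permutations of the rows therefore take time $C(1/K+\sqrt R)$.

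*Step 2: permuting tiles.* By Lemma 8 again, arbitrary permutations of the sites of each tile need $2n-1$ rounds of row permutations. For the direction $\nu_n$, turn the formation through $\varphi$ before the round and back after it. The total time is at most $C'(\varphi+1/K+\sqrt R)$, where $C'$ depends only on $n$. Fix $\varphi$, $R$ and $K$ so that this is at most $\eta/2$.

*Step 3: reaching the sites.* Round the lattice coordinates of $x_i$ down, to obtain a site $\hat x_i$ in the same tile with $|\hat x_i-x_i|\le nK\delta$. Apply Lemma 1 to one common slow tent of duration $\eta/4$, with $\omega=dt$ and $z=\hat x_i-x_i$.

Relative to that tent, vehicle $i$ moves from $x_i$ to $\hat x_i$ and stays within $C\delta$ of $x_i$. For large $C_3$ this motion is safe, and the sites $\hat x_i$ are distinct. In the same way we pass from sites $\hat x_i'$ to the points $x_i'$.

Fill the other sites of the occupied tiles with fictitious vehicles, and extend $\hat x_i\mapsto\hat x_i'$ to a permutation of the sites of each tile. Step 2 supplies the middle part of the plan. $\square$

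### 3.4 General Fleets

We now combine the two constructions, first for bounded durations.

**Proposition 4.** *There is $A=A(n,\varepsilon)$ with the following property. If $\mathbf X$ and $\mathbf Y$ are $(\varepsilon,A)$-spaced and $T\le1/\varepsilon$ is $\varepsilon$-feasible, then there is a $\delta$-safe plan of duration $T$ from $\mathbf X$ to $\mathbf Y$.*

Proof. Put $\eta=\min\{\eta_0/10,\varepsilon/20\}$, with $\eta_0$ from Lemma 2, and take the tiles and the constant $C_3$ of Proposition 3. We will choose a large number $\Lambda$ in terms of $n$ and $\varepsilon$, and then $A$ in terms of $\Lambda$. The constants $c$ and $C$ below do not depend on $\Lambda$.

If $\delta>\Lambda^{-2}$, then for large $A$ all initial distances exceed $2T+\delta$, and every plan is safe. So assume $\delta\le\Lambda^{-2}$.

*Step 1: classification.* Call a squadron *narrow* if its spread is at most $\eta$, and *wide* otherwise. For $\theta\ge\eta$ we have $s_n(\delta,\theta)\ge\eta^2\sqrt\delta$. Hence wide squadrons are $\Lambda\sqrt\delta$-separated when $A$ is large.

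Call a vehicle *single* if its initial or its final squadron is wide. The initial points in wide initial squadrons are $\varepsilon\Lambda\sqrt\delta$-separated, and the same holds at the final end. Since $|y_i-x_i|\le1/\varepsilon$, at most
$$M=C(\Lambda\sqrt\delta)^{-n}\tag{6}$$
single vehicles have an initial or final point in any ball of radius $10$.

We construct an opening phase of duration $5\eta$, and a closing phase of the same duration in reversed time. During these phases, different squadrons remain at least $\varepsilon-10\eta\ge\varepsilon/2\ge\delta$ apart. They can therefore be treated separately.

*Step 2: wide squadrons.* Give each vehicle a slow tent of duration $5\eta$. By Lemma 2, its endpoint may be moved anywhere within a ball of radius $c\le1$, and the duration remains feasible with a fixed margin.

By (6) and volume comparison, we can choose these endpoints one after another so that they are $c\Lambda\sqrt\delta$-separated. For large $\Lambda$, Proposition 1 brings the squadron safely to them.

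*Step 3: narrow squadrons.* Note that $s_n(\Lambda\delta,\theta)\le\Lambda s_n(\delta,\theta)$. For $A\ge C_2\Lambda$, Proposition 2 turns each narrow squadron into a $\Lambda\delta$-separated formation in time at most $4\eta$. Do this at both ends, and tile each formation.

Group the vehicles that are not single into *platoons*. Two vehicles belong to the same platoon if they share their squadron and their tile at both ends. At most $C$ squadrons, and hence at most $C$ occupied tiles at the other end, are within reach of a given tile. So each tile meets at most $C$ platoons.

Each platoon has at most $C(\Lambda\delta)^{-n}$ members. Choose a leader in each platoon. Give the members distinct offsets $o_i\in C_3\delta\,\mathbb Z^n$, with offset $0$ for the leader, such that
$$|o_i|\le\rho:=C/\Lambda .$$
The same offsets are used at both ends.

In each tile take two balls of radius $c$, at distance at least $c$ from each other and from the boundary. Assign new positions as follows.

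- Place the leaders in the first ball, $c$-separated.
- Place every other platoon member at its offset from its leader.
- Place the single vehicles in the second ball, $c\Lambda\sqrt\delta$-separated. This is possible by (6).

For large $\Lambda$, the new positions lie in the correct tiles and are $C_3\delta$-separated. Proposition 3 brings the squadron to a translate of them in time at most $\eta$. Straight flight fills the rest of the phase.

*Step 4: the middle phase.* At each end, every position has changed by at most $5\eta$ and every heading by at most $\eta$. By Lemma 2, the remaining time $T-10\eta$ is $\varepsilon/2$-feasible for every vehicle.

At both ends of this phase, the leaders are at least $c_0$ from each other and from all single vehicles, where $c_0\in(0,\varepsilon/2]$ does not depend on $\Lambda$. The single vehicles are $c\Lambda\sqrt\delta$-separated. We use Proposition 1 twice, with $c_0$ in place of $\varepsilon$.

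First apply it to the leaders, with safety distance $2\rho+\delta$. This is allowed for large $\Lambda$. Let every platoon member fly the translate of its leader's path by its offset. All platoon members then stay at least $\delta$ apart.

Next apply it to the single vehicles, with safety distance $\delta$ and with the leaders as the given vehicles. For large $\Lambda$ we have $\rho+\delta\le1/C_1$. The single vehicles therefore also stay at least $\delta$ from every platoon member.

The three phases together form the required plan. $\square$

Removing the bound on $T$ gives the main result, which we state for a general curvature bound.

**Theorem 1.** *For every $n\ge2$ and $0<\varepsilon\le1/2$ there is $A=A(n,\varepsilon)$ with the following property. Let $\kappa,\delta>0$, and let $\mathbf X$ and $\mathbf Y$ be $(\varepsilon,A)$-spaced configurations of any finite number of vehicles in $\mathbb R^n$. Let $\Phi^\delta$ be the set of durations of $\delta$-safe plans from $\mathbf X$ to $\mathbf Y$, and put $d=\max_i|y_i-x_i|$.*

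1. *Every $\varepsilon$-feasible time is attained exactly by a $\delta$-safe plan. Thus*
$$\Big\{T>0:\ T\ge\frac d{1-\varepsilon}\Big\}\cap\bigcap_i\Phi_{(1-\varepsilon)\kappa}(X_i,Y_i)\ \subset\ \Phi^\delta\ \subset\ \bigcap_i\Phi_\kappa(X_i,Y_i).$$
2. *If $\ell=\max_i\min\Phi_\kappa(X_i,Y_i)$, then $\Phi^\delta$ contains every $T\ge(1+\varepsilon)(\ell+2\pi/\kappa)$.*

Proof. Take $\kappa=1$. The right-hand inclusion in the first statement holds by definition. For the left-hand one, let $A$ be the constant of Proposition 4 for the parameter $\varepsilon/240$. That proposition settles the case $T\le240/\varepsilon$.

Let $T>240/\varepsilon$, and fix a unit vector $v$. The formations $(x_i,v)$ and $(y_i,v)$ are $A\delta$-separated, so each is a single admissible squadron. By Lemma 3, the time $60$ is $1/2$-feasible for any change of heading at a fixed position. Proposition 4 therefore gives safe plans of duration $60$ from $\mathbf X$ to the first formation, and from the second formation to $\mathbf Y$.

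The remaining time $T'=T-120$ satisfies $d\le(1-\varepsilon/2)T'$. Shrink the two formations, the time $T'$ and the safety distance by the factor $\lambda=60/(\varepsilon T')<1$. The new duration $60/\varepsilon$ is $\varepsilon/2$-feasible by Lemma 3, and the new formations are $A\lambda\delta$-separated. Proposition 4 gives a $\lambda\delta$-safe plan between them. Scaling it back gives a $\delta$-safe plan of duration $T'$ with curvature at most $\lambda$. This proves the first statement.

For the second, dilate each shortest path about its initial point by the factor $r=1+\varepsilon/2$. Its endpoint moves by at most $\varepsilon\ell/2$. By Lemma 3, every $T\ge(1+\varepsilon)(\ell+2\pi)$ belongs to all the sets $\Phi_{1/r}(X_i,Y_i)$. Since $1/r\le1-\varepsilon/3$ and $d\le T/(1+\varepsilon)$, such a time is $\varepsilon/3$-feasible. Apply the first statement with $\varepsilon/3$, enlarging $A$ accordingly. $\square$

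In the plane, Remark 1 makes both bounds on $\Phi^\delta$ explicit. In particular, the minimum collision-free time of a well-spaced fleet lies between the minimum time of [3] and the same quantity computed with the margins.

## 4 Examples

The following examples, with $\kappa=1$, address the hypotheses of Theorem 1 in turn. In the first two, no safe plan of long duration leaves the initial configuration, although all large times are $\varepsilon$-feasible by Lemma 3. Reversing time gives the corresponding examples for final configurations.

**Example 1 (the spacing has the optimal order).** For every $n\ge2$, $\delta>0$ and $\theta\in[0,2]$, there are two vehicles of spread $\theta$, at distance at least $s_n(\delta,\theta)/32$, that cannot stay $\delta$ apart.

Identify a coordinate plane with $\mathbb C$. Place the vehicles at $-\mathrm id/2$ and $\mathrm id/2$, with heading angles $\beta$ and $-\beta$, where $2\sin\beta=\theta$. The choice $d=\delta/2$ is unsafe from the start. For $\theta>0$ there is a second unsafe choice.

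If $n\ge3$, take $d=\theta\sqrt\delta/2$. The two straight flights meet at time $t=\sqrt\delta/2$. Each vehicle deviates from straight flight by at most $t^2/2$, so their distance at that time is at most $\delta/4$.

If $n=2$, take $d=\min\{\theta^2,\sqrt{\delta\theta}\}/16$. Let $\alpha_1,\alpha_2$ be the heading angles, and put $r=\gamma_1-\gamma_2$. Then
$$r'=2\mathrm i\,\sin\frac{\alpha_1-\alpha_2}2\;\exp\Big(\mathrm i\,\frac{\alpha_1+\alpha_2}2\Big).$$
Here $2\sin\frac{\alpha_1-\alpha_2}2\ge\theta-2t$ and $|\frac{\alpha_1+\alpha_2}2|\le t$. For $t\le\theta/4$ it follows that
$$\operatorname{Im}r'\ge\theta/4,\qquad|\operatorname{Re}r'|\le2t\operatorname{Im}r' .$$
So $\operatorname{Im}r$ vanishes at a time $t_*\le4d/\theta\le\theta/4$. At that time $|r|\le2t_*d\le8d^2/\theta<\delta$.

In each dimension, the larger of the two values of $d$ is at least $s_n(\delta,\theta)/32$.

**Example 2 (the distance between squadrons cannot shrink with $\delta$).** Fix any $A\ge1$. For small $t$, choose at least $1/t$ unit vectors $v_j$ that are $3t$-separated. Fill the ball of radius $t^2$ centred at $-tv_j$ with an $A\delta$-separated formation of heading $v_j$ and with at least $c(t^2/(A\delta))^n$ vehicles. These formations are at least $t^2$ apart.

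Whatever the vehicles do, at time $t$ they all lie in the ball of radius $2t^2$ about the origin. For $\delta\le t^2$, that ball holds at most $C(t^2/\delta)^n$ points that are $\delta$-separated. Hence no plan of duration at least $t$ is safe once $t$ is small in terms of $A$ and $n$.

Now let $\delta\to0$ with $t$ fixed. Eventually every pair satisfies $|x_i-x_j|\ge A\,s_n(\delta,|v_i-v_j|)$. So Definition 4 cannot be replaced by this purely pairwise condition.

**Example 3 (both margins are needed).** Let two vehicles exchange the ends of a unit segment, heading towards each other, with $T=1$. This time is attainable with zero curvature, but has no margin in distance. Both paths are forced, and the vehicles collide.

Next take a quarter of a unit circle and its image under the point reflection in its midpoint, with $T=\pi/2$. There is now a margin in distance, but none in curvature. Each heading must turn through $\pi/2$ in time $\pi/2$, so both paths are again forced. The vehicles meet at the common midpoint.

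In both cases the end configurations are $(\varepsilon,A)$-spaced for all sufficiently small $\delta$.

## 5 Conclusions

For well-spaced end configurations in free space, collision avoidance removes no arrival time that the vehicles can meet individually with a fixed margin. The attainable lengths of a single vehicle, including their gaps, therefore govern fleets of any size. Within a squadron, arbitrarily many vehicles need only the spacing that two vehicles need, up to a factor depending on the dimension and the margin. When $\kappa\delta\le1$, this spacing ranges from order $\delta$ for a common heading to order $\sqrt{\delta/\kappa}$ for arbitrary headings. Between these extremes, the planar and spatial laws differ.

The plans constructed here are centralised and open-loop. The constant $A$ has not been optimised, and the value that the proof would give is too large for direct engineering use. Its best dependence on $\varepsilon$ remains open.
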